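# On Tight Bounds for Learning and Tolerant Testing under Dependent Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependent differential privacy (DDP) protects a record from an attacker who has a prior on the dataset and knows some of the other records. Liu and Cheng showed that if all priors are allowed, no useful tester has a vanishing privacy parameter ξ. We determine the cost of DDP for every class of priors that is closed under permuting the records and recoding each record separately. The answer depends on one number, the total influence I of the class, which measures how far one record can move the marginals of all records. No graphical structure, positivity or weak dependence is assumed.

Our first contribution concerns i.i.d. data on a finite alphabet. Take any task that is solvable under ordinary differential privacy and separates two open sets of distributions. Up to constants depending only on the task, it is solvable under ξ-DDP from m records exactly when m/I ≥ 1/ξ, for ξ ≤ 1. Vanishing privacy loss is therefore possible if and only if I = o(m). For learning an n-state distribution to small error α with failure probability δ, the threshold is m/I = Θ((n + log(1/δ))/(αξ)). Here the constants are absolute, and ξ is small in terms of n, α and δ.

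Our second contribution is the corresponding threshold for learning Markov chains with at least four states and bounded hitting times. There the influence on pairs of records replaces I.

**Keywords:** dependent differential privacy, learning and testing, Markov chains, total influence

## 1 Introduction

Differential privacy (DP) [3] limits the effect of one record on the output of an algorithm. When records are dependent, the output can also reveal a record through its effect on the others. Dependent, or Bayesian, differential privacy [4, 5] limits this combined effect.

Liu and Cheng [1] asked whether distributions and Markov chains can be learned and tested under DDP. They proved that any algorithm which distinguishes two distributions has privacy parameter Ω(1), and concluded that DDP is unsuitable for these tasks. As in the no-free-lunch theorem of [6], their attacker believes that one record determines the law of all the others. At the opposite extreme, DDP against independent priors is just DP. This leaves the main question open: against which priors is private inference possible, and how many records does it take?

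We answer this question for every class of priors that does not depend on the order of the records or on how their values are coded. Fix a record and some side information. Change the value of that record, and add up the resulting changes in the marginals of all m records. The total influence I is the supremum of this sum.

Our first contribution shows that m/I acts as the effective number of records. For the tasks described in the abstract, the best privacy parameter is of order I/m when this ratio is small, and it is bounded below by a constant otherwise. The class of all priors has I = m, which is the situation of [1]. Independent priors have I = 1. Intermediate rates also occur: against critical Ising priors on the square lattice, Θ(ξ⁻⁸) records are necessary and sufficient.

Our second contribution treats the problem of learning a Markov chain from one trajectory under the infinity matrix norm, as in [1, 2]. For chains with bounded hitting times, the threshold has the same form, with influence measured on pairs of records.

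The difficulty is that total influence only describes marginals, and only additively. DDP is a multiplicative condition on arbitrary functions of the whole dataset. For the upper bounds, we show that running any DP algorithm on a small random sample bridges this gap. For the lower bounds, we must exclude algorithms that use higher-order dependence to cancel the shift of the marginals. We do this with a linear response lemma: if the average influence is small under all side information, then changing one record acts on smooth functions of an empirical frequency as a translation, to first order.

### 1.1 Organizations

Section 2 gives the definitions and reviews earlier work. Section 3 states the results. The upper bounds are proved in Section 4. Section 5 proves the lower bounds and discusses examples and hypotheses. Section 6 concludes.

### 1.2 Notations

A dataset is a point of $[n]^m$, where $n\ge2$. We write $\Delta^{n-1}$ for the probability simplex, $\mathbf u$ for the uniform distribution on $[n]$, and $\mu(F)$ for the expectation of $F$ under $\mu$. A *block* $B$ is a tuple of distinct record indices, and $\mu_B$ is the law of $X_B$ under $\mu$. For matrices, $\|M\|_\infty=\max_i\sum_j|M_{ij}|$. For a smooth function $\psi$ on $[0,1]$, let $\|\psi\|_{(s)}=\max_{0\le i\le s}\sup|\psi^{(i)}|$. Logarithms are natural, and sets of outputs are measurable.

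## 2 Preliminaries

### 2.1 Differential Privacy for Dependent Data

An algorithm $\mathcal A$ is $\epsilon$-DP if changing one input entry changes $\Pr[\mathcal A(x)\in S]$ by a factor of at most $e^\epsilon$, for every set $S$.

A *class of priors* $\mathcal P$ is a set of distributions on $[n]^m$, not all of which are point masses.

**Definition 1 (Attack pair)** *Let $\mu\in\mathcal P$, $i\in[m]$ and $K\subseteq[m]\setminus\{i\}$. Fix values $x_K$ and $x_i\ne x_i'$ for which both conditioning events below have positive probability. Then*
$$\mu^+=\mu(\cdot\mid X_K=x_K,\,X_i=x_i),\qquad \mu^-=\mu(\cdot\mid X_K=x_K,\,X_i=x_i')$$
*form an attack pair of $\mathcal P$.*

**Definition 2 (Dependent differential privacy [4, 5])** *An algorithm $\mathcal A$ is $\xi$-DDP against $\mathcal P$ if $\mu^+(F)\le e^\xi\mu^-(F)$ for every attack pair and every function of the form $F(x)=\Pr[\mathcal A(x)\in S]$.*

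We will repeatedly use two immediate properties of attack pairs.

- **(P1)** If both members of an attack pair are conditioned on the same values of some records, and these values are possible under both, the result is an attack pair.
- **(P2)** Let $\nu$ be a prior conditioned on some records, and let $v\in[m]$. Then $\nu$ is a mixture of the laws $\nu(\cdot\mid X_v=a)$, and any two distinct ones form an attack pair.

DDP is an instance of Pufferfish privacy [7]. Earlier work on restricted priors mostly analyzes given mechanisms or gives sufficient conditions. Ghosh and Kleinberg [8] compute the worst leakage of DP mechanisms under positively affiliated binary priors, and observe phase transitions in it. For general priors they bound the leakage when the row sums of a multiplicative influence matrix are below one. Song, Wang and Chaudhuri [9] calibrate noise using ∞-Wasserstein distances or Markov quilts. Bai et al. [10] give another translation from DP to Pufferfish privacy. Optimal local mechanisms for Markov priors are studied in [11], and learning Markov chains under ordinary DP in [24]. We know of no earlier matching bounds over all algorithms for general classes of priors.

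### 2.2 Total Influence and Invariant Classes

**Definition 3 (Total influence)** *For $r\in\{1,2\}$, let*
$$I_r(\mathcal P)=\sup\ \sum_j d_{\mathrm{TV}}\big(\mu^+_{B_j},\mu^-_{B_j}\big),$$
*where the supremum is over attack pairs and over families of disjoint blocks $B_j$ of size $r$.*

A block containing the attacked record contributes 1, so $1\le I_r\le m$. Apart from this contribution, $I_1$ is the largest row sum of the influence matrices used to prove spectral independence in the theory of sampling [14–16].

**Definition 4 (Invariant class)** *A recoding of $[n]^m$ applies a map $\phi_v:[n]\to[n]$ to each record $v$ and then permutes the records. The maps need not be injective. A class is invariant if it contains the image of each of its priors under each recoding.*

Thus an invariant class restricts the form of the dependence. It does not specify which records are involved or what their values mean. Examples are all priors, all independent priors, and all priors under which the records split into independent groups of bounded size. Any model of dependence generates an invariant class. Only our lower bounds use invariance.

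### 2.3 Learning and Testing Tasks

As in [1], accuracy is required under the true law of the data, while privacy is required against every prior in the class.

A *task* assigns a set of correct outputs to each $p\in\Delta^{n-1}$. An algorithm *solves* it if, on i.i.d. samples from any $p$, it is correct with probability at least $4/5$.

**Definition 5 (Regular task)** *A task is regular if the following hold.*

1. *Some $\frac14$-DP algorithm solves it from finitely many samples.*
2. *There are nonempty relatively open sets $O_0,O_1\subseteq\Delta^{n-1}$ and a set $S$ of outputs such that $S$ contains every correct output for $p\in O_1$ and no correct output for $p\in O_0$.*

The main examples are learning and tolerant testing. An $(\alpha,\delta)$-*learner* outputs a distribution within total variation distance $\alpha$ of $p$. An $(\alpha,\delta)$-*tolerant tester* accepts if $d_{\mathrm{TV}}(p,\mathbf u)\le\alpha$ and rejects if $d_{\mathrm{TV}}(p,\mathbf u)\ge2\alpha$. Both may fail with probability $\delta$.

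**Fact 1 (see [1, Theorem 1])** *The empirical distribution of $O((n+\log(1/\delta))/\alpha^2)$ samples is an $(\alpha,\delta)$-learner.*

Let $\mathcal M(n,H)$ be the set of irreducible chains on $[n]$ whose expected hitting and return times are all at most $H$. An $\alpha$-*learner for* $\mathcal M(n,H)$ sees a trajectory $X_1,\dots,X_m$ of such a chain $M$, with any initial distribution. It must output $\hat M$ with $\|\hat M-M\|_\infty\le\alpha$ with probability at least $4/5$.

## 3 Main Results

### 3.1 Tight Bounds for Discrete Distributions

**Theorem 1 (Every regular task)** *For each regular task there are constants $c,C>0$ such that the following holds for every $m$, every invariant class $\mathcal P$ on $[n]^m$, and every $\xi\in(0,1]$.*

- *If $m/I_1(\mathcal P)\ge C/\xi$, some algorithm solves the task and is $\xi$-DDP against $\mathcal P$.*
- *If $m/I_1(\mathcal P)\le c/\xi$, no such algorithm exists.*

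The constants do not depend on the class, so the following is immediate.

**Corollary 1** *Against invariant classes $\mathcal P_m$ on $[n]^m$, a regular task can be solved with privacy parameters $\xi_m\to0$ if and only if $I_1(\mathcal P_m)=o(m)$.*

For learning and tolerant testing we also find the dependence on the remaining parameters.

**Theorem 2 (Learning and tolerant testing)** *There are absolute constants $c,C>0$ with the following property. For $n\ge2$, $0<\alpha\le1/200$ and $0<\delta\le1/5$, there is $\xi_0=\xi_0(n,\alpha,\delta)>0$ such that, for every $m$, every invariant class $\mathcal P$ on $[n]^m$ and every $0<\xi\le\xi_0$, a $\xi$-DDP $(\alpha,\delta)$-learner*
$$\text{exists if }\ \frac m{I_1(\mathcal P)}\ge C\,\frac{n+\log(1/\delta)}{\alpha\xi},\qquad\text{and does not exist if }\ \frac m{I_1(\mathcal P)}\le c\,\frac{n+\log(1/\delta)}{\alpha\xi}.$$
*The same holds for $(\alpha,\delta)$-tolerant testers, with $\log(1/\delta)$ in place of $n+\log(1/\delta)$.*

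For $I_1=1$ and constant $\delta$, the learning bound is the known high-privacy rate under ordinary DP (see [20]).

### 3.2 Tight Bounds for Markov Chains

**Theorem 3 (Learning Markov chains)** *Let $n\ge4$, $H\ge5n$ and $0<\alpha\le1/200$. There are $c,C>0$, depending only on $n,H,\alpha$, such that the following holds for every $m\ge2$, every invariant class $\mathcal P$ on $[n]^m$ and every $\xi\in(0,1]$. A $\xi$-DDP $\alpha$-learner for $\mathcal M(n,H)$ exists if $m/I_2(\mathcal P)\ge C/\xi$, and does not exist if $m/I_2(\mathcal P)\le c/\xi$.*

We also prove that $I_2\le33I_1^2$ (Lemma 1). Hence, against any class with bounded $I_1$, the chains in $\mathcal M(n,H)$ can be learned from $O(1/\xi)$ steps. They can then also be tested for identity, by comparing the estimate with the reference chain.

### 3.3 From Differential Privacy to Dependent Differential Privacy

All the upper bounds come from one reduction, which holds for every class of priors.

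**Theorem 4 (Sampling under dependence)** *Let $B_1,\dots,B_N$ be blocks of size $r$, possibly overlapping. Suppose that $I\ge1$ and that $\sum_j d_{\mathrm{TV}}(\mu^+_{B_j},\mu^-_{B_j})\le I$ for every attack pair of $\mathcal P$. Let $\mathcal A$ be an $\epsilon$-DP algorithm on $k$ entries from $[n]^r$, where $\epsilon\le1/4$ and $N\ge16rkI$. Then running $\mathcal A$ on $k$ blocks, drawn uniformly without replacement, is $\xi$-DDP against $\mathcal P$ with*
$$\xi=16\,\epsilon kI/N.$$

## 4 Upper Bounds

### 4.1 Sampling under Dependence

Sampling is a standard way to amplify DP [12], and it was used for correlated data in the framework of zero-knowledge privacy [13]. The induction below is a multiplicative relative of the recursive couplings used for spin systems [17].

**Proof of Theorem 4:** For $0\le\ell\le k$, take a set $J\subseteq[N]$ of size $N-k+\ell$. Take also a positive function $F$ of $\ell$ entries that changes by a factor of at most $e^\epsilon$ when one entry changes. Let $\bar F(x)$ be the average of $F(x_{B_{j_1}},\dots,x_{B_{j_\ell}})$ over all tuples of distinct indices in $J$. Define
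$$L_\ell=\sup\ \log\frac{\mu^+(\bar F)}{\mu^-(\bar F)},$$
where the supremum is over $J$, $F$ and attack pairs. An output probability of a DP algorithm is either identically zero or everywhere positive. It therefore suffices to prove
$$L_\ell\le16\,\epsilon\ell I/N.\tag{1}$$

We have $L_0=0$. Let $\ell\ge1$ and put $L=L_{\ell-1}$. Fix $J$, $F$ and an attack pair. Let $\bar F_{j,a}$ be the average of $F(a,\cdot)$ over $\ell-1$ distinct blocks from $J\setminus\{j\}$. Then
$$\mu^\pm(\bar F)=\sum_{j,a}P^\pm(j,a)\,V^\pm(j,a),$$
where
$$P^\pm(j,a)=\frac{\mu^\pm(X_{B_j}=a)}{|J|},\qquad V^\pm(j,a)=\mu^\pm(\bar F_{j,a}\mid X_{B_j}=a).$$
Since $|J|\ge N/2$, the distance $\tau=d_{\mathrm{TV}}(P^+,P^-)$ is at most $2I/N$.

On the common support of $P^+$ and $P^-$, property (P1) gives
$$V^+(j,a)\le e^LV^-(j,a).\tag{2}$$

We also need to compare arbitrary points of the two supports. By (P2), conditioning on one record changes the expectation of $\bar F_{j,a}$ by a factor of at most $e^L$. Conditioning on a block thus changes it by a factor of at most $e^{rL}$. Moreover, $\bar F_{j,a}\le e^{2\epsilon}\bar F_{j',b}$ pointwise, because exchanging $j$ and $j'$ alters at most one of the remaining sampled blocks. Hence
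$$V^+(j,a)\le e^{rL}\mu^+(\bar F_{j,a})\le e^{(r+1)L+2\epsilon}\mu^-(\bar F_{j',b})\le e^{(2r+1)L+2\epsilon}V^-(j',b).\tag{3}$$

Let $v_*$ be the minimum of $V^-$ on the support of $P^-$. Apply (2) to the measure $\min(P^+,P^-)$, and (3) to the remaining mass $\tau$ of $P^+$. This gives
$$\mu^+(\bar F)\le e^L\big(\mu^-(\bar F)-\tau v_*\big)+\tau e^{(2r+1)L+2\epsilon}v_*.$$
As $v_*\le\mu^-(\bar F)$, it follows that
$$L_\ell\le L+\frac{2I}N\big(e^{2rL+2\epsilon}-1\big).$$
The induction hypothesis and $N\ge16rkI$ give $rL\le\epsilon$. The bracket is therefore at most $e^{4\epsilon}-1\le8\epsilon$, which proves (1). ■

### 4.2 Learners and Testers

**Proof of the upper bound in Theorem 1:** Take a $\frac14$-DP algorithm that solves the task from $k$ samples. Records drawn without replacement from i.i.d. data are i.i.d., so sampling preserves its accuracy. Apply Theorem 4 to single records and take $C=16k$. ■

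**Proof of the upper bound in Theorem 2:** Let $k=\lceil C_1(n+\log(1/\delta))/\alpha^2\rceil$, with $C_1$ a large absolute constant. By Fact 1, the empirical distribution $\hat p$ of $k$ samples satisfies $d_{\mathrm{TV}}(\hat p,p)<\alpha/4$ with probability at least $1-\delta/2$.

For learning, put $Q=8(n+\log(2/\delta))/\alpha$. Add independent Laplace noise of scale $2/Q$ to each coordinate of $\hat p$, and output a nearest distribution in $\ell_1$. A sum of $n$ independent standard exponentials exceeds $y$ with probability at most $2^ne^{-y/2}$. So the noise has $\ell_1$ norm at most $\alpha/2$ with probability at least $1-\delta/2$. When both events hold, the output is within total variation distance $\alpha$ of $p$.

For testing, put $Q=4\log(2/\delta)/\alpha$. Add Laplace noise of scale $1/Q$ to $d_{\mathrm{TV}}(\hat p,\mathbf u)$ and compare the result with $3\alpha/2$. The noise exceeds $\alpha/4$ in absolute value with probability $\delta/2$.

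Both algorithms are $\epsilon$-DP with $\epsilon=Q/k\le1/4$ [3]. Suppose that $\xi\le Q/k$ and $m/I_1\ge16Q/\xi$. Then $m\ge16kI_1$, and Theorem 4 gives $\xi$-DDP. ■

**Proof of the upper bound in Theorem 3:** Use the $N=m-1$ blocks $(t,t+1)$. They split into two families of disjoint blocks, so Theorem 4 applies with $I=2I_2$. By taking $C$ large, we may assume that $N$ is large.

Let $f_{ij}$ be the fraction of transitions that go from $i$ to $j$, let $f_i=\sum_jf_{ij}$, and put $\beta=1/(200nH)$. The time of visit number $\lceil\beta N\rceil$ to a given state has mean at most $1+H\lceil\beta N\rceil\le2H\beta N$. By Markov's inequality and a union bound, all $f_i$ are at least $\beta$ with probability at least $0.99$.

Sample $k=\lceil C_2/\alpha^2\rceil$ transitions. Add Laplace noise of scale $2/Q$ to each of their $n^2$ frequencies, where $Q=C_2/\alpha$. This is $\frac14$-DP on the sample. The noisy frequency of $(i,j)$ differs from $f_iM_{ij}$ by three terms:

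- $f_{ij}-f_iM_{ij}$, an average of martingale differences, with second moment at most $1/N$;
- the sampling error, with second moment at most $1/k$;
- the noise, with second moment $8/Q^2$.

For large $C_2=C_2(n,H)$ and $N\ge k$, Chebyshev's inequality bounds all $n^2$ errors by $\alpha\beta/(4n)$ with probability at least $0.9$. Taking positive parts and normalizing the rows then gives $\|\hat M-M\|_\infty\le\alpha$. For large $C$, Theorem 4 makes this algorithm $\xi$-DDP whenever $m/I_2\ge C/\xi$. ■

### 4.3 Influence on Pairs

**Lemma 1** *Every class of priors satisfies $I_2\le33I_1^2$.*

**Proof of Lemma 1:** Write $I=I_1$. Fix disjoint pairs $(u_j,v_j)$ and functions $f_j:[n]^2\to\{0,1\}$, for $j\in[N]$. We must bound $(\mu^+-\mu^-)\big(\sum_jf_j(X_{u_j},X_{v_j})\big)$. The bound is trivial if $N\le8I$. Otherwise let $k=\lfloor N/(4I)\rfloor\ge N/(8I)$.

For $0\le\ell\le k$, let $R_\ell$ be the supremum of $\mu^+(\Psi)-\mu^-(\Psi)$ over attack pairs and functions
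$$\Psi(x)=\sum_{j\notin J}h_j(x_{v_j})+\frac\ell{|J|}\sum_{j\in J}f_j(x_{u_j},x_{v_j}),\qquad |J|=N-k+\ell,\quad0\le h_j\le1.$$
Then $R_0\le I$. For $\ell\ge1$, let $\Psi_{j,a}$ be the function of level $\ell-1$ obtained by removing $j$ from $J$ and setting $h_j=f_j(a,\cdot)$. The average of $\Psi_{j,x_{u_j}}(x)$ over $j\in J$ equals $\Psi(x)$.

For each $j$, couple the values $a,b$ of $X_{u_j}$ under $\mu^+,\mu^-$ optimally. Consider the difference
$$\mu^+(\Psi_{j,a}\mid X_{u_j}=a)-\mu^-(\Psi_{j,b}\mid X_{u_j}=b).$$
If $a=b$, it is at most $R_{\ell-1}$ by (P1). In any case it is at most $1+3R_{\ell-1}$, by (P2) and $|\Psi_{j,a}-\Psi_{j,b}|\le1$. The average probability that $a\neq b$ is at most $2I/N$. Thus
$$1+2R_\ell\le(1+4I/N)(1+2R_{\ell-1}),$$
and so $R_k\le\frac32eI$. The required difference is at most $(N/k)R_k\le33I^2$. ■

## 5 Lower Bounds

We first describe the idea. An attacker can recode the records so that changing one of them shifts an empirical frequency by about $I/m$ on average. By fixing the remaining records, the attacker can place this shift anywhere in an interval. About $m/I$ shifts then join two distributions that the algorithm must distinguish, and each shift costs $O(\xi)$.

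To make this precise, we must show that the change really acts as a shift. It is not enough that the frequency is concentrated, since its fluctuations can be much larger than the shift.

### 5.1 Linear Response

Fix $r\in\{1,2\}$, integers $w\le N$, and blocks $B_1,\dots,B_w$ of size $r$. Suppose that $0<\theta\le1$ and that *every* attack pair satisfies
$$\frac1N\sum_{j\le w}d_{\mathrm{TV}}\big(\mu^+_{B_j},\mu^-_{B_j}\big)\le\theta.\tag{4}$$
Now fix one attack pair, with expectations $\mathbb E_\pm$, and functions $y_j:[n]^r\to\{0,1\}$. Put
$$U=\frac1N\sum_{j\le w}y_j(X_{B_j}),\qquad u_0=\mathbb E_-U,\qquad D=\mathbb E_+U-\mathbb E_-U.$$

**Lemma 2 (Linear response)** *We have $\operatorname{Var}_-(U)\le3\theta$. For every smooth $\psi$ on $[0,1]$,*
$$\big|\mathbb E_+\psi(U)-\mathbb E_-\psi(U)-D\psi'(u_0)\big|\le C\theta^{6/5}\|\psi\|_{(7)},\tag{5}$$
*where $C$ is an absolute constant.*

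**Proof of Lemma 2:** Write $\Lambda(\psi)=\mathbb E_+\psi(U)-\mathbb E_-\psi(U)$.

*Step 1: random probes.* Draw indices $j_1,j_2,\dots$ independently and uniformly from $[N]$. If $j_l\le w$, reveal $X_{B_{j_l}}$ and set $W_l=y_{j_l}(X_{B_{j_l}})$. Otherwise reveal nothing and set $W_l=0$. Given $X$, the bits $W_l$ are independent with mean $U$. Let $U_k$ be the mean of the first $k$ bits. Let $T_k$ be the transcript of the first $k$ indices and revealed values.

By (P1) and (4), two transcripts that agree so far can be coupled to agree at the next step with probability at least $1-\theta$. Hence the laws $P_k^\pm$ of $T_k$ satisfy
$$d_{\mathrm{TV}}(P_k^+,P_k^-)\le k\theta.\tag{6}$$
For a transcript $T$ that is possible under both laws, (P1) and (4) also give
$$\big|\mathbb E_+[U\mid T]-\mathbb E_-[U\mid T]\big|\le\theta.\tag{7}$$
By (P2) and (4), revealing one record moves the conditional mean of $U$ by at most $\theta$. Since $|D|\le\theta$, we have almost surely under either law
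$$\big|\mathbb E_\pm[U\mid T_k]-u_0\big|\le(2k+1)\theta.\tag{8}$$
In particular, $\operatorname{Var}_-(U)=\mathbb E_-[W_1(U-u_0)]\le3\theta$.

*Step 2: a bound of order $\theta$.* We show that
$$|\Lambda(\psi)|\le C\theta\|\psi\|_{(4)}.\tag{9}$$
We use a bias-corrected Bernstein expansion, as in the simulation of smooth functions of a coin's bias [18]. Let
$$\chi(u)=\tfrac12u(1-u)\psi''(u),\qquad\psi_k=\psi-\chi/k.$$
Given $U_{k+1}=u$, exchangeability makes $W_{k+1}$ a Bernoulli$(u)$ bit under both laws. Also $U_k=u+(u-W_{k+1})/k$. Taylor's theorem gives
$$\mathbb E_\pm[\psi_k(U_k)\mid U_{k+1}=u]=\psi(u)+\frac{\chi(u)}{k^2}-\frac{\chi(u)}k+O\!\left(\frac{\|\psi\|_{(4)}}{k^3}\right)=\psi_{k+1}(u)+e_k(u).$$
Here $e_k$ is the same function for both laws, and $|e_k|\le Ck^{-3}\|\psi\|_{(4)}$. Since $\mathbb E_\pm\psi_k(U_k)\to\mathbb E_\pm\psi(U)$, telescoping yields
$$\mathbb E_\pm\psi(U)=\mathbb E_\pm\psi_1(U_1)-\sum_{k\ge1}\mathbb E_\pm e_k(U_{k+1}).$$
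Subtract the two identities and apply (6) to each term. As $\sum_k(k+1)k^{-3}$ converges, (9) follows.

*Step 3: removing the nonlinear part.* Normalize $\|\psi\|_{(7)}=1$ and write
$$\psi(u)=\psi(u_0)+\psi'(u_0)(u-u_0)+(u-u_0)\varphi(u),$$
where
$$\varphi(u)=\int_0^1\big[\psi'(u_0+s(u-u_0))-\psi'(u_0)\big]\,ds.$$
Then $\varphi(u_0)=0$ and $\|\varphi\|_{(6)}\le2$. The left side of (5) equals $|\Lambda((u-u_0)\varphi)|$.

For $k\ge4$, let $\mathcal B_k\varphi(u)=\mathbb E\,\varphi(\mathrm{Bin}(k,u)/k)$ be the Bernstein polynomial. For $i\le4$, differentiation gives
$$(\mathcal B_k\varphi)^{(i)}(u)=\frac{k!}{(k-i)!\,k^i}\ \mathbb E\,\varphi^{(i)}\!\left(\frac{\mathrm{Bin}(k-i,u)+\Sigma_i}k\right),$$
where $\Sigma_i$ is an independent sum of $i$ independent uniform variables on $[0,1]$. The prefactor is $1+O(1/k)$. The argument has mean $u+O(1/k)$ and variance $O(1/k)$. Hence $\|\mathcal B_k\varphi-\varphi\|_{(4)}\le C/k$, and (9) gives
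$$\big|\Lambda\big((u-u_0)(\varphi-\mathcal B_k\varphi)\big)\big|\le C\theta/k.\tag{10}$$

The polynomial part can be expressed through the transcript:
$$\mathbb E_\pm\big[(U-u_0)\mathcal B_k\varphi(U)\big]=\mathbb E_\pm\Big[\varphi(U_k)\big(\mathbb E_\pm[U\mid T_k]-u_0\big)\Big].$$
Use (7) on the common part $\min(P_k^+,P_k^-)$ of the two laws. Use (6) and (8) on the two remainders. This gives
$$\big|\Lambda\big((u-u_0)\mathcal B_k\varphi\big)\big|\le\theta\,\mathbb E_-|\varphi(U_k)|+4k(2k+1)\theta^2.\tag{11}$$
Because $\varphi(u_0)=0$,
$$\mathbb E_-|\varphi(U_k)|\le2\,\mathbb E_-|U_k-u_0|\le2\sqrt{1/k+3\theta}.$$
Adding (10) and (11) with $k=\lceil4\theta^{-2/5}\rceil$ proves (5). ■

### 5.2 Group Privacy along a Segment

**Lemma 3 (Recoding)** *Let $\mathcal A$ be $\xi$-DDP against an invariant class. Then $\mathcal A$ is $\xi$-DP. Moreover, for every attack pair, every recoding $\Phi$ and every $F(x)=\Pr[\mathcal A(x)\in S]$,*
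$$\mu^+(F\circ\Phi)\le e^{2\xi}\mu^-(F\circ\Phi).$$

**Proof of Lemma 3:** Use the notation of Definition 1. Suppose first that $\phi_i(x_i)\ne\phi_i(x_i')$. We may replace the maps $\phi_v$ for $v\in K\cup\{i\}$ by bijections without changing the images of $\mu^\pm$. These images then form an attack pair of the recoded prior, so the inequality holds with factor $e^\xi$.

Taking all the other maps to be constant produces any two neighboring datasets. This proves $\xi$-DP. Finally, if $\phi_i(x_i)=\phi_i(x_i')$, change $\phi_i(x_i')$ to another value. By $\xi$-DP this costs one more factor $e^\xi$. ■

Split the dataset into $N=\lfloor m/r\rfloor$ consecutive *slots* of size $r$. We consider data whose slots are independent with law $(1-t)q_0+tq_1$, in two settings.

**Setting A.** Here $r=1$, and $q_0,q_1$ are arbitrary distributions on $[n]$. Put $\kappa=1/2$.

**Setting B.** Here $r=2$ and $n\ge4$. Partition $[n]$ into nonempty sets $C_{00},C_{01},C_{10},C_{11}$. To sample from $q_e$, draw a fair bit $b$ and then a uniform element of $C_{0,b}\times C_{1,b\oplus e}$. If $m$ is odd, the last record is independent and has the common first marginal of $q_0$ and $q_1$. Put $\kappa=1/(3n^2)$.

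Given $\mathcal A$ and $S$, let $g(t)$ be the probability that $\mathcal A$ outputs an element of $S$ on such data. Fix a smooth probability density $\rho$ supported in $[-1,1]$, and put
$$\rho_h(s)=\frac1h\rho(s/h),\qquad g^h(t)=\int\rho_h(s-t)g(s)\,ds.$$

**Lemma 4 (Group privacy along a segment)** *Fix $\lambda,\eta,h>0$ and $t_0<t_1$ with $[t_0-h,t_1+h]\subseteq[\frac14,\frac34]$. There is $\xi_0>0$, depending only on these numbers and $\kappa$, such that the following holds in both settings. If $\mathcal A$ is $\xi$-DDP against an invariant class $\mathcal P$ and*
$$0<\xi\le\min\left\{\xi_0,\ \frac{\kappa\lambda I_r(\mathcal P)}{32m}\right\},\tag{12}$$
*then for every $S$,*
$$g^h(t_1)\le e^{\lambda(t_1-t_0)}g^h(t_0)+\eta.\tag{13}$$

**Proof of Lemma 4:** If $m\le\xi^{-1/2}$, then $\xi$-DP shows that $g$ varies by at most $e^{\sqrt\xi}-1$. This gives (13) when $\xi_0$ is small. So assume that $m>\xi^{-1/2}$, and take $\xi_0\le1/2$ small enough that $N\ge4$.

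*Step 1: choosing the attack.* Let $I(w)$ be the supremum in Definition 3 over families of $w$ blocks. Then
$$I(1)=1,\qquad I(w)\le I(w+1)\le I(w)+1,\qquad I(w)\ge\frac wN I_r.$$
Put $\theta_*=4\xi/(\kappa\lambda)$. By (12), $I(\lfloor N/4\rfloor)\ge I_r/8\ge N\theta_*$. Let $w\ge1$ be the least integer with $I(w)\ge N\theta_*$, and put $\theta=I(w)/N$. Then
$$w\le N/4,\qquad\max\{\theta_*,1/N\}\le\theta\le\theta_*+1/N.\tag{14}$$
Every family of $w$ disjoint blocks satisfies (4). Choose such a family and an attack pair for which the sum of distances is at least $I(w)/2$.

We next choose functions $y_j$ so that, in the notation of Section 5.1,
$$D\ge\kappa\theta.\tag{15}$$
In Setting A, let $y_j$ be the indicator of the set where $\mu^+_{B_j}>\mu^-_{B_j}$.

In Setting B, write $d_j$ for the distance on block $j$. The probabilities of some point $(a,b)$ differ by at least $d_j/n^2$. Let $Y$ indicate that the first record of the block equals $a$, and $Y'$ that the second equals $b$. Since $2YY'=Y+Y'-(Y\oplus Y')$, one of $Y$, $Y'$ and $Y\oplus Y'$ has means differing by at least $2d_j/(3n^2)$. Let $y_j$ be that function or its complement, whichever has the larger mean under $\mu^+$. This gives (15), with each $y_j$ of the form $y'(z_1)\oplus y''(z_2)$.

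*Step 2: recoding.* Each block can be randomly recoded, record by record, so that the value $z$ is sent to a sample from $q_{y_j(z)}$. In Setting A, draw $c_0\sim q_0$ and $c_1\sim q_1$, and use the map $z\mapsto c_{y_j(z)}$. In Setting B, draw a fair bit $R$ and independent uniform elements $c_{ib}\in C_{ib}$, and use
$$z_1\mapsto c_{0,\,y'(z_1)\oplus R},\qquad z_2\mapsto c_{1,\,y''(z_2)\oplus R}.$$

Let $G(i)$ be the probability of an output in $S$ when a uniformly random set of $i$ slots is drawn from $q_1$ and the other slots from $q_0$. Thus $g(t)=\mathbb E\,G(\mathrm{Bin}(N,t))$.

Fix $0\le j\le N-w$ and order the slots uniformly at random. Place independent recodings of the $w$ blocks in the first $w$ slots. Using constant maps, fill the next $j$ slots with samples from $q_1$, the other slots with samples from $q_0$, and any leftover record with a sample from its law. Given $X$, the probability of an output in $S$ is $G(j+NU)$. Averaging Lemma 3 over this random recoding gives
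$$\mathbb E_+G(j+NU)\le e^{2\xi}\,\mathbb E_-G(j+NU).\tag{16}$$

*Step 3: summing the shifts.* Define the smooth nonnegative function
$$\omega(s)=\int_{t_0}^{t_1}e^{\lambda(t_1-t)}\rho_h(s-t)\,dt.$$
It is supported in $[\frac14,\frac34]$. Since $0\le u_0\le1/4$, the weight $\omega(j/N+u_0)/N$ vanishes unless $0\le j\le N-w$. Summing (16) with these weights gives $A_+\le e^{2\xi}A_-$, where
$$A_\pm=\frac1N\sum_{i=0}^NG(i)\,\mathbb E_\pm\,\omega(i/N+u_0-U).$$
By (14) and (15), $e^{2\xi}-1\le4\xi\le\kappa\lambda\theta\le\lambda D$. Therefore
$$A_+-A_-\le\lambda DA_-.\tag{17}$$

In the rest of the proof, implicit constants depend only on $\omega$, $\lambda$ and $\kappa$. Apply Lemma 2 to each function $u\mapsto\omega(i/N+u_0-u)$. Since $0\le G\le1$, we obtain
$$A_+-A_-=-\frac DN\sum_iG(i)\,\omega'(i/N)+O(\theta^{6/5}).$$
The variance bound in Lemma 2 gives
$$A_-=\frac1N\sum_iG(i)\,\omega(i/N)+O(\theta^{1/2}).$$
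For $f\in\{\omega,\omega'\}$, the beta integral gives
$$\int_0^1fg=\frac1{N+1}\sum_iG(i)\,\mathbb E f\big(\mathrm{Beta}(i+1,N-i+1)\big)=\frac1N\sum_iG(i)f(i/N)+O(N^{-1/2}).$$
Divide (17) by $D\ge\kappa\theta$ and use $1/N\le\theta$. We conclude that
$$-\int\omega'g-\lambda\int\omega g\le O(\theta^{1/5}).$$
By the definition of $\omega$, the left side equals
$$\int_{t_0}^{t_1}\frac d{dt}\Big(e^{\lambda(t_1-t)}g^h(t)\Big)\,dt=g^h(t_1)-e^{\lambda(t_1-t_0)}g^h(t_0).$$
Finally, (14) and $m>\xi^{-1/2}$ give $\theta=O(\sqrt\xi)$. So the error is below $\eta$ when $\xi_0$ is small. ■

### 5.3 Lower Bounds on Learning and Testing

**Proof of the lower bound in Theorem 1:** Take $O_0,O_1,S$ from Definition 5, and choose $p\in O_0$ and $p'\in O_1$ with positive entries. Let $v=(p'-p)/\ell$, where the integer $\ell$ is so large that $p+sv$ is a distribution for $-4\le s\le\ell+4$. Choose $h\le1/8$ such that $p+sv\in O_0$ and $p'+sv\in O_1$ whenever $|s|\le8h$.

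For an algorithm $\mathcal A$ that solves the task, put
$$\Gamma_i=\int\rho_h(s)\Pr\nolimits_{p+(i+8s)v}[\mathcal A\in S]\,ds,$$
where $\Pr_q$ refers to i.i.d. data from $q$. Then $\Gamma_0\le1/5$ and $\Gamma_\ell\ge4/5$.

For $0\le i<\ell$, apply Lemma 4 in Setting A with $q_0=p+(i-4)v$, $q_1=p+(i+4)v$ and
$$t_0=\tfrac12,\qquad t_1=\tfrac58,\qquad\lambda=\frac8\ell,\qquad\eta=\frac1{20\ell}.$$
Take $c=\min\{\xi_0,\lambda/64\}$. Since $I_1\le m$, the assumption $\xi\le cI_1/m$ implies (12). Hence $\Gamma_{i+1}\le e^{1/\ell}\Gamma_i+\eta$. Iterating gives $\Gamma_\ell\le e(1/5+1/20)<4/5$, a contradiction. ■

**Proof of the lower bound in Theorem 2:** We combine Lemma 4 with a packing argument, as in the lower bounds for ordinary DP [19, 20]. Let $d=\lfloor n/2\rfloor$. For $z\in\{\pm1\}^d$, define
$$v_z(2i-1)=z_i/n,\qquad v_z(2i)=-z_i/n,$$
with any remaining coordinate equal to zero. Then $\frac13\le\frac12\|v_z\|_1\le\frac12$. Greedy selection and Hoeffding's bound give a set $\mathcal Z$ of at least $e^{d/8}$ sign vectors with pairwise Hamming distance at least $d/4$.

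The centers $c_z=\mathbf u+25\alpha v_z$, for $z\in\mathcal Z$, are at total variation distance more than $4\alpha$ from one another and more than $8\alpha$ from $\mathbf u$. Let $S_z$ be the ball of radius $2\alpha$ around $c_z$. These balls are disjoint. Choose $\lambda$ and $\eta$ by
$$e^{25\alpha\lambda}=\frac{|\mathcal Z|}{3\delta},\qquad\eta=\frac\delta{2|\mathcal Z|}.\tag{18}$$

Draw $p$ uniformly from the set $\{p\in\Delta^{n-1}:|p_i-1/n|\le\alpha/n\text{ for all }i\}$. Choose $h\le\alpha$ so small that, for all $z$ and $|s|\le h$, the laws of the random vectors $p+sv_z$ and $p$ are within total variation distance $\eta$.

Let $\mathcal A$ be a learner. Let $g_{p,z}$ be the function $g$ of Setting A for the set $S_z$, with $q_0=p-v_z/2$ and $q_1=p+v_z/2$. Put $t_0=1/2$ and $t_1=1/2+25\alpha$. For $|t-t_1|\le h$, the data distribution is within $\alpha$ of $c_z$. Hence $g^h_{p,z}(t_1)\ge1-\delta$.

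Every output in $\bigcup_zS_z$ is incorrect for $p$, so $\sum_z\Pr_p[\mathcal A\in S_z]\le\delta$. By the choice of $h$, some $z$ therefore satisfies
$$\mathbb E_p\,g^h_{p,z}(t_0)\le\delta/|\mathcal Z|+\eta.$$
If (12) held, averaging (13) over $p$ would give
$$\frac45\le1-\delta\le\frac{|\mathcal Z|}{3\delta}\Big(\frac\delta{|\mathcal Z|}+\eta\Big)+\eta\le\frac35,$$
which is false. So $\xi\le\xi_0(n,\alpha,\delta)$ forces $m/I_1>\lambda/(64\xi)$. By (18), $\lambda=\Omega((n+\log(1/\delta))/\alpha)$.

For a tolerant tester, let $\mathcal Z$ consist of one vector $z$ and take $S_z=\{\text{reject}\}$. The tester must accept every $p$ above and reject every distribution within $\alpha$ of $c_z$. The same argument applies, now with $\lambda=\Omega(\log(1/\delta)/\alpha)$. ■

**Proof of the lower bound in Theorem 3:** The data in Setting B form a trajectory of the following chain $M_t$.

- From a state in $C_{0,b}$, draw $e\sim\mathrm{Bernoulli}(t)$ and move to a uniform state of $C_{1,b\oplus e}$.
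- From any other state, draw a fair bit $b$ and move to a uniform state of $C_{0,b}$.

Each state appears in a fresh slot with probability at least $1/(2n)$. So all expected hitting and return times are at most $4n+1$, and $M_t\in\mathcal M(n,H)$. Also $\|M_t-M_{t'}\|_\infty=2|t-t'|$.

Take $t_0=1/2$, $t_1=1/2+4\alpha$, $h=\alpha$ and $S=\{\hat M:\|\hat M-M_{t_1}\|_\infty\le3\alpha\}$. An $\alpha$-learner has $g^h(t_1)\ge4/5$ and $g^h(t_0)\le1/5$. With $\lambda=1/(4\alpha)$ and $\eta=1/10$, this contradicts (13). As in the proof of Theorem 1, we may take $c=\min\{\xi_0,\kappa\lambda/32\}$. ■

### 5.4 Remarks on Examples and Hypotheses

The theorems turn influence estimates from statistical physics into sample complexities. For the Ising model we use two known facts.

**Fact 2 (consequence of [21, Theorem 1.1])** *In a zero-field ferromagnetic Ising model, condition on the values of any spins other than $\sigma_o$. The laws of $\sigma_v$ given $\sigma_o=+1$ and given $\sigma_o=-1$ are then at total variation distance at most $\langle\sigma_o\sigma_v\rangle$, the unconditioned correlation. Equality holds when no other spin is conditioned on.*

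This is proved for finite graphs. For finitely many conditioned spins it passes to the infinite-volume limit with free boundary conditions.

**Fact 3 ([22, 23])** *In that limit on $\mathbb Z^2$, the correlation $\langle\sigma_0\sigma_v\rangle$ decays exponentially for $\beta<\beta_c$. It is of order $|v|^{-1/4}$ for $\beta=\beta_c$, and it is bounded away from zero for $\beta>\beta_c$.*

**Corollary 2 (Planar Ising priors)** *Fix $\beta\ge 0$. Let $\mathcal P_m$ be the invariant class generated by the laws of any $m$ distinct spins of this model. For a fixed regular task on bits and $\xi\to0$, the least number of records that permits $\xi$-DDP is $\Theta(\xi^{-1})$ if $\beta<\beta_c$ and $\Theta(\xi^{-8})$ if $\beta=\beta_c$. If $\beta>\beta_c$ and $\xi$ is small enough, no number of records suffices.*

**Proof of Corollary 2:** A map on a binary alphabet is bijective or constant, so recoding does not increase the influence. By Fact 2,
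$$I_1(\mathcal P_m)=\sup_{|W|=m,\ 0\in W}\ \sum_{v\in W}\langle\sigma_0\sigma_v\rangle.$$
By Fact 3, this is of order $1$, $m^{7/8}$ and $m$ in the three cases. Apply Theorem 1. ■

Hard constraints are also allowed. For example, the hard-core model on graphs of bounded degree has bounded total influence at every fixed fugacity below the tree uniqueness threshold [15]. Against these priors, every regular task on bits needs $\Theta(1/\xi)$ records.

Neither part of the invariance assumption can simply be dropped.

- Without permutations, take the priors under which the first half of the records are mutually independent and independent of the rest. Then $I_1=\Omega(m)$, but a DP algorithm can ignore the second half.
- Without recoding of values, take the uniform priors on pairs of complementary balanced bit strings. Then $I_1=m$, but the exact histogram reveals nothing.

The lower bounds have two further limitations. They use open sets of distributions, so they do not cover identity testing with a single-point null hypothesis. Also, the threshold $\xi_0$ obtained in the proof of Theorem 2 is very small when $n$ is large. Theorems 1 and 3 have no such threshold, but their constants depend on the task.

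## 6 Conclusion

For every invariant class of priors, we determined up to constants how many records are needed under DDP, both for regular tasks and for learning Markov chains with bounded hitting times. For regular tasks, the obstruction found in [1] is present exactly when one record can move the marginals by a constant amount on average. Otherwise, ordinary DP on a random sample achieves vanishing privacy loss, and no algorithm improves its order.

Three questions remain. The first is the full dependence on $n$ and $\alpha$ at moderate privacy levels, where sampling may waste data. The second is the rate for exact identity testing. The third is to find the analogous quantity when the algorithm knows which records are dependent, so that nonuniform sampling can help.

## References

[1] H. Liu and X. Cheng, "On the lower bounds for learning and testing Markov chains," graduation thesis report, The Chinese University of Hong Kong.

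[2] S. O. Chan, Q. Ding, and S. H. Li, "Learning and testing irreducible Markov chains via the k-cover time," in ALT, 2021.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in TCC, 2006.

[4] B. Yang, I. Sato, and H. Nakagawa, "Bayesian differential privacy on correlated data," in SIGMOD, 2015.

[5] J. Zhao, J. Zhang, and H. V. Poor, "Dependent differential privacy for correlated data," in IEEE Globecom Workshops, 2017.

[6] D. Kifer and A. Machanavajjhala, "No free lunch in data privacy," in SIGMOD, 2011.

[7] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," ACM Transactions on Database Systems, vol. 39, 2014.

[8] A. Ghosh and R. Kleinberg, "Inferential privacy guarantees for differentially private mechanisms," in ITCS, 2017. arXiv:1603.01508.

[9] S. Song, Y. Wang, and K. Chaudhuri, "Pufferfish privacy mechanisms for correlated data," in SIGMOD, 2017. arXiv:1603.03977.

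[10] J. Bai, G. He, X. Gu, D. Kifer, and K. Maeng, "Composition for Pufferfish privacy," arXiv:2602.02718, 2026.

[11] D. Chakrabarti, J. Gao, A. Saraf, G. Schoenebeck, and F.-Y. Yu, "Optimal local Bayesian differential privacy over Markov chains," arXiv:2206.11402, 2022.

[12] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" SIAM Journal on Computing, vol. 40, 2011.

[13] J. Gehrke, E. Lui, and R. Pass, "Towards privacy for social networks: A zero-knowledge based definition of privacy," in TCC, 2011.

[14] N. Anari, K. Liu, and S. Oveis Gharan, "Spectral independence in high-dimensional expanders and applications to the hardcore model," in FOCS, 2020.

[15] Z. Chen, K. Liu, and E. Vigoda, "Rapid mixing of Glauber dynamics up to uniqueness via contraction," in FOCS, 2020.

[16] W. Feng, H. Guo, Y. Yin, and C. Zhang, "Rapid mixing from spectral independence beyond the Boolean domain," in SODA, 2021.

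[17] L. A. Goldberg, R. Martin, and M. Paterson, "Strong spatial mixing with fewer colors for lattice graphs," SIAM Journal on Computing, vol. 35, 2005.

[18] O. Holtz, F. Nazarov, and Y. Peres, "New coins from old, smoothly," Constructive Approximation, vol. 33, 2011.

[19] M. Hardt and K. Talwar, "On the geometry of differential privacy," in STOC, 2010.

[20] J. Acharya, Z. Sun, and H. Zhang, "Differentially private Assouad, Fano, and Le Cam," in ALT, 2021.

[21] J. Ding, J. Song, and R. Sun, "A new correlation inequality for Ising models with external fields," Probability Theory and Related Fields, vol. 186, 2023. arXiv:2107.09243.

[22] B. M. McCoy and T. T. Wu, The Two-Dimensional Ising Model. Harvard University Press, 1973.

[23] H. Duminil-Copin, C. Hongler, and P. Nolin, "Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model," Communications on Pure and Applied Mathematics, vol. 64, 2011.

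[24] D. Gupta, C. Guzmán, and E. Ullah, "Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy," arXiv:2610.19335, 2026.
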